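\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}

\begin{document}
\title{Specification testing for regressions with sequentially chosen predictors: root-$n$ power and the optimal exponent against oscillating alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The distance-based specification test of Li and Zhu (2017) detects local alternatives at the rate $n^{-1/2}$ when the observations are independent. We extend this guarantee to predictors chosen sequentially by an unknown randomized rule, and determine how well oscillating alternatives can then be detected. Our test controls its level under every rule, and for independent data its local power is at least that of the Li--Zhu test. When the conditional law of each predictor dominates $\gamma$ times Lebesgue measure on $[0,1]^p$, the minimax separation rate from $s$-H\"older alternatives is $(\gamma n)^{-e(s)+o(1)}$, where
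\[
e(s)=\frac{2s}{4s+p}\quad(s\ge p/2),\qquad e(s)=\frac{s(2s+p)}{p(4s+p)}\quad(s<p/2).
\]
The test attains this exponent without knowing $s$, $\gamma$ or the rule. Thus the classical exponent survives feedback exactly when $s\ge p/2$.

\section{Introduction}

A parametric regression is only as reliable as its functional form, so the form should be checked before the fit is used. The data available for this check are often gathered sequentially, each predictor being chosen in the light of earlier responses. We call this feedback. Suppose that we observe
\begin{equation}
y_t=G(x_t)+\varepsilon_t,\qquad x_t\in\mathbb R^p,\quad t=1,\dots,n.
\end{equation}
The null hypothesis $H_0$ is that $G=g(\cdot,\theta_0)$ for a known function $g$ and some $\theta_0\in\Theta\subset\mathbb R^d$. Under the alternative, $G$ lies outside this family.

For independent data, most tests belong to one of two classes. Local smoothing tests, such as those of Zheng (1996) and Lavergne and Patilea (2012), are designed for oscillating departures. Global smoothing tests, such as those of Bierens (1982) and Stute (1997), detect a fixed direction at the rate $n^{-1/2}$. Li and Zhu (2017) connected the two by averaging a local statistic over Gaussian projections. With least squares residuals $\hat e_t$, their statistic is
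\begin{equation}
T_n=\frac1{n-1}\sum_{i\ne j}\hat e_i\hat e_j\,w(x_i,x_j),\qquad w(x,x')=(1+\|x-x'\|^2)^{-1/2}.
\end{equation}
Their Theorems 3.1 and 3.2 give its null limit and root-$n$ power for i.i.d.\ data. Its sensitivity to oscillation is studied by simulation.

Sharp results on oscillating alternatives are known when there is no feedback. For H\"older smoothness $s>p/4$ the minimax rate is $n^{-2s/(4s+p)}$ (Ingster, 1993; Guerre and Lavergne, 2002). Horowitz and Spokoiny (2001) attain $(\sqrt{\log\log n}/n)^{2s/(4s+p)}$ for unknown $s\ge\max(2,p/4)$. Guerre and Lavergne (2005) extend this to $s>p/4$, while detecting fixed directions at a rate arbitrarily close to $n^{-1/2}$. Later proposals for independent data include the hybrid test of Li, Zhu and Zhu (2019) and the spectrally regularized test of Sang, Lin and Zhu (2026).

Tests for dependent predictors assume particular dynamics, either stationary (Bierens and Ploberger, 1997; Koul and Stute, 1999) or persistent (Wang and Phillips, 2012; Duffy and Kasparis, 2021). For general sequential designs, Deshpande et al.\ (2018) and Hadad et al.\ (2021) construct confidence intervals, and Lattimore (2023) shows that feedback can make estimation harder. We know of no work that determines the testing rate under an unknown rule with a guaranteed amount of randomization.

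This paper constructs a test that is valid under arbitrary feedback. For independent data it retains both the local power of $T_n$ and the adaptive rate of Guerre and Lavergne (2005). Under randomized feedback it has root-$n$ power, and it keeps the same adaptive rate when $s>p/2$. For $s<p/2$ it attains a slower exponent, and we prove that no test can improve on that exponent.

Section 2 constructs the test. Section 3 states its properties under the null and alternative hypotheses, together with the lower bound. Section 4 discusses limitations. Regularity conditions and proofs are in the Appendix.

\section{Test statistic construction}
\subsection{Basic idea}

Throughout, $p$ and $d$ are fixed, $\Theta$ is compact and convex, and $g$ is Borel in $x$ and twice continuously differentiable in $\theta$, with derivatives $\dot g$ and $\ddot g$. Put $e_t(\theta)=y_t-g(x_t,\theta)$. The data are adapted to a filtration $(\F_t)$, which may contain unobserved variables. We always assume that, for an unknown constant $\kappa$,
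\begin{equation}\label{noise}
E(\varepsilon_t\mid\F_{t-1},x_t)=0,\qquad E(\varepsilon_t^4\mid\F_{t-1},x_t)\le\kappa .
\end{equation}
For power under feedback we assume that, for an unknown $\gamma>0$,
\begin{equation}\label{explore}
P(x_t\in B\mid\F_{t-1})\ge\gamma\,\mathrm{Leb}(B)\quad\text{for all Borel }B\subset[0,1]^p .
\end{equation}
This holds for independent predictors with densities bounded below. It also holds for any algorithm that draws a uniform point with probability $\gamma$ and otherwise acts arbitrarily. We are not told which points were drawn uniformly. The rule may depend on $n$ and on $G$.

For functions on $[0,1]^p$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathrm{Leb})$. The H\"older ball $\HH(s,L)$ consists of the functions whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-H\"older with constant $L$. The letters $c,C$ denote positive constants that do not depend on $n$.

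A local smoothing statistic multiplies two noisy estimates of $G-g(\cdot,\theta)$. Near the detection boundary the noise in each is much larger than the signal. Under feedback, later predictors can be placed so that the bias of the second estimate opposes the noise in the first, which can cancel the signal in the product. We prevent this with weights that turn the predictors into an accurate quadrature rule. Each weight is fixed before its response is seen, so the martingale structure under $H_0$ is preserved.

\subsection{Test construction}

\emph{The weights.} Let $n_0=\lfloor n/4\rfloor$, $I_1=\{1,\dots,2n_0\}$ and $I_2=\{2n_0+1,\dots,4n_0\}$. Let $N\in[\log^2n,n]$ be a trial value of $\gamma n$. Partition $[0,1]^p$ into $K_*$ equal cubes, where $K_*$ is the largest power of $2^p$ not exceeding $N/\log^2n$.

For $x$ in such a cube $Q$, let $v(x)$ be the vector of monomials of degree at most $\lfloor p/2\rfloor$, in coordinates that map $Q$ onto the unit cube. Then $1\le\|v\|\le C$. The smallest eigenvalue $\lambda_0$ of $K_*\int_Qvv^\top/\|v\|^2$ is positive and depends only on $p$.

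At the start of each block $I_k$, set $D_Q=0$ for every $Q$. At each time $t$ in the block, do the following.
\begin{enumerate}
\item If $t$ is among the first $n_0$ times of the block, add $(N/n_0)\int_Qv$ to every $D_Q$.
\item Let $Q$ contain $x_t$ and write $v_t=v(x_t)$. Put
\[
\omega_t=\frac{D_Q^\top v_t}{\|v_t\|^2}\,
1\Big\{(D_Q^\top v_t)^2\ge\tfrac12\lambda_0\|D_Q\|^2\|v_t\|^2\Big\},
\]
and replace $D_Q$ by $D_Q-\omega_tv_t$. If $x_t\notin[0,1]^p$, put $\omega_t=0$.
\end{enumerate}
Thus $D_Q$ records the polynomial moments that the weights have yet to reproduce. Step 2 is a thresholded Kaczmarz projection (see Strohmer and Vershynin, 2009). Deshpande et al.\ (2018) use a related recursion to debias least squares.

\begin{lem}\label{weights}
Fix a block, and let $\sum_Q$ denote the sum over its times with $x_t\in Q$. For every sequence of predictors, $\sum_Q|\omega_t|\le CN/K_*$.

If \eqref{explore} holds and $N\le\gamma n$, then $E\sum_Q\omega_t^2\le CN/K_*$, conditionally on the history before the block. Moreover, with probability tending to one, for all $Q$ and all $f\in\HH(s,L)$,
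\[
\Big|\frac{K_*}N\sum\nolimits_Q\omega_tf(x_t)-K_*\int_Qf\Big|\le CL\beta,
\]
where $\beta=K_*^{-s'/p}+n^{-1}$ and $s'=\min\{s,\lfloor p/2\rfloor+1\}$.
\end{lem}

We now give three rules for excluding a parameter value $\theta$.

\emph{The local rule.} Call $(N,K)$ admissible if $N\le n$ is a power of $2$ and $1\le K\le N/\log^6n$ is a power of $2^p$. Partition $[0,1]^p$ into $K$ equal cubes, and write $x\sim x'$ for points in the same cube. For a sequence $z=(z_t)$, define the step function
\[
\A_kz(x)=\frac KN\sum_{t\in I_k}\omega_tz_t1\{x_t\sim x\},\qquad k=1,2.
\]
Put $\hat u_k=\A_ke(\theta)$ and $\nu=\log\log n$. For $t\in I_2$ let
\[
b_t=\sqrt{\nu/N}\;\omega_t\hat u_1(x_t)/d_\theta,\qquad d_\theta=\|\hat u_1\|+\sqrt{K/N}.
\]
We exclude $\theta$ if, for some admissible pair,
\begin{equation}\label{local}
\sum_{t\in I_2}b_te_t(\theta)-\sum_{t\in I_2}b_t^2\{1+e_t(\theta)^2\}>3\nu .
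\end{equation}
The first sum equals $\sqrt{N\nu}\,\langle\hat u_1,\hat u_2\rangle/d_\theta$. It is a weighted version of Zheng's statistic, with the sample split as in Kim and Ramdas (2024).

\emph{The two global rules.} Let $\phi(x)\in\ell^2$ list the values at $x$ of an orthonormal basis of the reproducing kernel Hilbert space of $w$. Then $\langle\phi(x),\phi(x')\rangle=w(x,x')$ and $\|\phi(x)\|=1$. Choose $A\ge1$, either fixed or diverging, with $A=o(\log n)$. We exclude $\theta$ if
\begin{equation}\label{coarse}
\Big\|n^{-1/2}\sum_{t=1}^ne_t(\theta)\phi(x_t)\Big\|>A\Big\{1+n^{-1}\sum_{t=1}^ne_t(\theta)^2\Big\}.
\end{equation}

The last rule reproduces the Li--Zhu test when a pilot sample predicts the later covariance correctly. Let $n_1=\lceil\sqrt n\rceil$ and $q=\lceil\log n\rceil$. A superscript $q$ denotes truncation to the first $q$ coordinates. From the first $n_1$ observations compute a least squares estimate $\tilde\theta$, and the least squares coefficient matrix $\hat B$ of $\phi^q(x_t)$ on $\dot g(x_t,\tilde\theta)$, breaking ties measurably. Put
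\begin{align*}
\psi(x)&=\phi^q(x)-\hat B\dot g(x,\tilde\theta),&
\Gamma&=\frac1{n_1}\sum_{t\le n_1}e_t(\tilde\theta)^2\psi(x_t)\psi(x_t)^\top+q^{-2}I,\\
S(\theta)&=\frac1{\sqrt n}\sum_{t>n_1}e_t(\theta)\psi(x_t),&
R(\theta)&=\Gamma-\frac1n\sum_{t>n_1}e_t(\theta)^2\psi(x_t)\psi(x_t)^\top .
\end{align*}
For $\alpha\in(0,1)$, let $\hat c$ be the $1-\alpha$ quantile of the norm of a $N(0,\Gamma)$ vector. We exclude $\theta$ if all of the following hold:
\begin{equation}\label{global}
0\preceq R(\theta)\preceq2q^{-2}I,\qquad\sum_{t>n_1}\|\psi(x_t)\|^3\le nq,\qquad\|S(\theta)\|>\hat c+3q^{-1/4}.
\end{equation}

\emph{The test} rejects $H_0$ when every $\theta\in\Theta$ is excluded by at least one of \eqref{local}, \eqref{coarse} and \eqref{global}.

\begin{rem}
Rule \eqref{coarse} supplies a preliminary confidence set, as in Berger and Boos (1994). Adding components that rarely reject under $H_0$ to a baseline statistic follows Guerre and Lavergne (2005) and Fan, Liao and Yao (2015).
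\end{rem}

\section{Asymptotic properties}

The Appendix lists two sets of regularity conditions. Condition (S) concerns stationary data, including i.i.d.\ data. Condition (E) concerns designs that satisfy \eqref{explore}. Under (S), with $\dot g=\dot g(\cdot,\theta_0)$, write
\[
H=E(\dot g\dot g^\top),\qquad\psi_0=\phi-E(\phi\dot g^\top)H^{-1}\dot g,\qquad\Sigma=E(\varepsilon^2\psi_0\otimes\psi_0),
\]
and let $W$ be a centered Gaussian element of $\ell^2$ with covariance $\Sigma$.

\subsection{Asymptotics under the null hypothesis}

\begin{thm}\label{size}
Under $H_0$ and \eqref{noise}, with no assumption on the predictors,
\[
P(\text{reject})\le\alpha+4A^{-2}+C(\log n)^{-1/2},
\]
where $C$ depends only on $\kappa$ and $p$.
\end{thm}

\subsection{Power study}

First consider the sequences studied by Li and Zhu,
\begin{equation}\label{pitman}
G=g(\cdot,\theta_0)+\delta_n\ell,
\end{equation}
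with $\theta_0$ interior to $\Theta$. We allow three cases: $\delta_n\equiv0$; $\delta_n\to0$ with $\ell$ outside the span of the components of $\dot g(\cdot,\theta_0)$; and constant $\delta_n$ with $G$ outside the model. By the Li--Zhu test we mean $T_n$ with any critical value that converges in probability to the $1-\alpha$ quantile of its null limit.

\begin{thm}\label{rootn}
Let $G$ be given by \eqref{pitman}.
\begin{enumerate}
\item Under (S), if $\sqrt n\delta_n\to h\in\mathbb R$, then $T_n\overset d\to\|W+hE(\ell\psi_0)\|^2-E\varepsilon^2$, and
\[
P(\text{the Li--Zhu test rejects and our test does not})\to0 .
\]
If $\sqrt n|\delta_n|\to\infty$, the power of our test tends to one.
\item Under (E) with $\gamma$ fixed, the power tends to one if $\sqrt n|\delta_n|/A\to\infty$.
\end{enumerate}
\end{thm}

\begin{rem}
A fixed $A$ gives the exact root-$n$ rate under feedback and uses at most $4A^{-2}$ of the level. If $A\to\infty$, however slowly, the asymptotic level is $\alpha$, and under $H_0$ and (S) the two tests agree with probability tending to one.

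Li and Zhu state a normal limit for $\delta_n=n^{-1/2}$. Their last expansion omits the degenerate quadratic term, which is of order one. Part 1 gives the corrected limit.
\end{rem}

We turn to oscillating alternatives. Let $\rho(G)=\min_\theta\|G-g(\cdot,\theta)\|$ and $\bar n=\gamma n$. Both $G$ and $\gamma$ may depend on $n$, provided that $\bar n\ge n^c$ for some $c>0$.

\begin{thm}\label{upper}
Assume (E), and let $G$ and all the $g(\cdot,\theta)$ belong to $\HH(s,L)$ for fixed $s,L>0$. Put
\begin{equation}\label{rate}
r_n=\Big(\frac{\sqrt{\log\log n}}{\bar n}+\frac{\log n}{\bar n^{1/2+s/p}}\Big)^{2s/(4s+p)} .
\end{equation}
The power tends to one along every sequence of such laws with $\rho(G)/r_n\to\infty$. If the observations are independent and $s>p/4$, the second term in \eqref{rate} may be deleted.
\end{thm}

For the converse, let $\mathcal P_n(r)$ be the set of laws allowed in Theorem \ref{upper} that have $\rho(G)\ge r$. Let $P_0$ be the following i.i.d.\ null law, with $G=g(\cdot,\theta_0)$. The predictor is uniform on $[0,1]^p$ with probability $2\gamma$ and equals $0$ otherwise. The error is an independent fair sign.

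\begin{thm}\label{lower}
Let $g$ be as in (E), with every $g(\cdot,\theta)\in\HH(s,L/2)$. Let $\kappa\ge2$ and $\gamma\le1/2$. Every sequence of tests satisfies
\[
\inf_{P\in\mathcal P_n(\rho_n)}P(\text{reject})\le P_0(\text{reject})+o(1)
\]
in each of the following cases:
\begin{enumerate}
\item $\rho_n=o(\bar n^{-2s/(4s+p)})$;
\item $s<p/2$ and $\rho_n=\bar n^{-s(2s+p)/\{p(4s+p)\}}\exp(-C\sqrt{\log\bar n})$, with $C$ large enough.
\end{enumerate}
\end{thm}

\begin{rem}
Theorems \ref{size}, \ref{upper} and \ref{lower} show that the minimax exponent is $e(s)$ for every $s>0$. For $s>p/2$ the second term in \eqref{rate} is negligible. The rate is then that of the best known adaptive tests applied to $\gamma n$ independent uniform predictors. Its iterated logarithm is the price of adaptation already in white noise (Spokoiny, 1996).

Case 1 of Theorem \ref{lower} is Ingster's classical bound, and case 2 is the new one. It applies to any test that is valid at a single i.i.d.\ null law. For $\gamma=1/2$, the alternatives in its proof have conditional design densities that converge uniformly to one.
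\end{rem}

\section{Discussions}

Root-$n$ power and optimal sensitivity to oscillation can be combined without independence, stationarity or knowledge of the sampling rule. The threshold $s=p/2$ arises where the worst-case quadrature error $\bar n^{-s/p}$ meets the stochastic error $\bar n^{-1/2}$.

Some limitations remain. For $s\le p/2$ the upper and lower bounds differ by a factor $n^{o(1)}$. Our moment and identification conditions are stronger than those listed by Li and Zhu, and Guerre and Lavergne (2005) obtain their adaptive rate without identification. Finally, the logarithmic tuning constants were chosen for the proofs and leave the local rule inactive at moderate $n$. We make no claim about finite-sample power and report no numerical study.

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}\renewcommand{\thelem}{A.\arabic{lem}}

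\begin{proof}[Proof of Lemma \ref{weights}]
Step 2 decreases $\|D_Q\|^2$ by $\omega_t^2\|v_t\|^2$. When $\omega_t\ne0$, it therefore decreases $\|D_Q\|$ by at least
\[
\omega_t^2\|v_t\|^2/(2\|D_Q\|)\ge(\lambda_0/8)^{1/2}|\omega_t|.
\]
The total increase of $\|D_Q\|$ from step 1 is at most $CN/K_*$. This proves the first claim.

Now assume \eqref{explore} with $N\le\gamma n$, and put $\epsilon=\lambda_0N/(2nK_*)$. Each addition in step 1 has norm at most $C\epsilon$. Given $\F_{t-1}$, the expected decrease of $\|D_Q\|^2$ in step 2 is at least
\[
\gamma\int_Q\Big\{\frac{(D_Q^\top v)^2}{\|v\|^2}-\frac{\lambda_0}2\|D_Q\|^2\Big\}\ge\epsilon\|D_Q\|^2 .
\]
Let $m_t^2$ be the mean of $\|D_Q\|^2$ after time $t$, given the history before the block. Minkowski's inequality gives $m_t\le(1-\epsilon)^{1/2}(m_{t-1}+C\epsilon)$, so $m_t\le C$. The sum $\sum_Q\omega_t^2$ is at most the total increase of $\|D_Q\|^2$ from step 1, whose mean is at most $Cn_0\epsilon\le CN/K_*$.

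Nothing is added during the last $n_0$ times. Hence at the end of the block $E\|D_Q\|^2\le C(1-\epsilon)^{n_0}\le C\exp(-c\log^2n)$, and $\max_Q\|D_Q\|\le1/n$ with probability tending to one. At that time
\[
\sum\nolimits_Q\omega_tv_t=N\int_Qv-D_Q .
\]
By Taylor's theorem there is a vector $z$ with $\|z\|\le CL$ and $|f-z^\top v|\le CLK_*^{-s'/p}$ on $Q$. Apply the last display to $z^\top v$, and the first claim to the remainder.
\end{proof}

\subsection*{Regularity conditions}

Both conditions include \eqref{noise} and the identification bound
\begin{equation}\label{ident}
\|g(\cdot,\theta)-g(\cdot,\theta')\|_{L^2(\mu)}\ge c\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).
\end{equation}
The restrictions following \eqref{pitman} are understood in $L^2(\mu)$.
\begin{itemize}
\item[(S)] The sequence $(x_t,\varepsilon_t)$ is stationary and ergodic, its law does not depend on $n$, and $\mu$ is the law of $x_1$. For all $k$ and all square integrable $f$, $\mathrm{Var}\{\sum_{t\le k}f(x_t,\varepsilon_t)\}\le CkEf^2$. The functions $|g|,\|\dot g\|,\|\ddot g\|,|\ell|$ are bounded, uniformly in $\theta$, by some $M(x)\ge1$ with $EM^4<\infty$. Finally, $\Sigma\ne0$.
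\item[(E)] All $x_t$ lie in $[0,1]^p$, \eqref{explore} holds, and $\mu$ is Lebesgue measure. The functions $g,\dot g,\ddot g$ are continuous on $[0,1]^p\times\Theta$, and $\ell$, where it appears, is continuous.
\end{itemize}

Write $u_\theta=G-g(\cdot,\theta)$. The next lemma describes the effect of rule \eqref{coarse}.

\begin{lem}\label{loc}
Assume \eqref{pitman} and either (S), or (E) with $\gamma$ fixed. Uniformly over the $\theta$ not excluded by \eqref{coarse},
$|\delta_n|+\|\theta-\theta_0\|=O_p(A/\sqrt n)$.
In particular, if $\sqrt n|\delta_n|/A\to\infty$, every $\theta$ is excluded with probability tending to one.
\end{lem}

\begin{proof}
For independent $Z_0\sim N(0,1)$ and $Z\sim N(0,I_p)$ we have $w(x,x')=E\exp\{iZ_0Z^\top(x-x')\}$. Since $Z_0Z$ has full support, uniqueness of Fourier transforms gives
\begin{equation}\label{ispd}
\textstyle\int\phi\,d\lambda\ne0\quad\text{for every nonzero finite signed measure }\lambda .
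\end{equation}
By the Hahn--Banach theorem, the functions $\langle z,\phi(\cdot)\rangle$, $z\in\ell^2$, are therefore dense in $C([0,1]^p)$.

The function $f=u_\theta/(|\delta_n|+\|\theta-\theta_0\|)$ has the form
\[
a\ell-z^\top\int_0^1\dot g\{\cdot,\theta_0+r(\theta-\theta_0)\}\,dr,\qquad|a|+\|z\|=1 .
\]
Functions of this form make up a compact set in $L^2(\mu)$, and under (E) in $C([0,1]^p)$. We claim that $\|f\|_{L^2(\mu)}\ge c$ for large $n$. For constant nonzero $\delta_n$ this follows from compactness of $\Theta$. For $\|\theta-\theta_0\|\ge C|\delta_n|$ it follows from \eqref{ident}. In the remaining case $\theta\to\theta_0$, and it follows from the linear independence of $\ell$ and the components of $\dot g(\cdot,\theta_0)$. Thus $f$ lies in a fixed compact set $\mathcal V$ of such functions, with $0\notin\mathcal V$.

Under (S), the uniform ergodic theorem gives $n^{-1}\sum f(x_t)\phi(x_t)\to E(f\phi)$ uniformly on $\mathcal V$. The limit is bounded away from zero by \eqref{ispd}.

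Under (E), the martingale law of large numbers and a finite net give $n^{-1}\sum f(x_t)^2\ge\gamma c^2-o_p(1)$ uniformly on $\mathcal V$. Choose finitely many $z_j\in\ell^2$ so that each $f\in\mathcal V$ is uniformly within $\epsilon$ of some $\langle z_j,\phi\rangle$. For that $j$,
\[
\Big\langle z_j,n^{-1}\sum f(x_t)\phi(x_t)\Big\rangle\ge\gamma c^2-C\epsilon-o_p(1).
\]

Taking $\epsilon$ small, we obtain in both cases, with probability tending to one,
\[
\Big\|n^{-1}\sum u_\theta(x_t)\phi(x_t)\Big\|\ge c(|\delta_n|+\|\theta-\theta_0\|)\quad\text{for all }\theta.
\]
The lemma follows because $\|n^{-1/2}\sum\varepsilon_t\phi(x_t)\|$ and $\sup_\theta n^{-1}\sum e_t(\theta)^2$ are $O_p(1)$.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{size}]
Rejection requires the exclusion of $\theta_0$, where $e_t(\theta_0)=\varepsilon_t$. We may assume that $n$ exceeds a constant depending on $\kappa$ and $p$.

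\emph{Rule \eqref{local}.} Lemma \ref{weights} gives $|\omega_t|\le C\log^2n$, and $\|\hat u_1\|_\infty\le\sqrt K\|\hat u_1\|$. Hence $|b_t|\le C\sqrt\nu/\log n$, so that $8\kappa b_t^2\le1$. For all real $z$ we have $\exp(z-z^2)\le1+z+8z^4$. Indeed, $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and for $z<-1/2$ the left side is below one and the right side above one. Since $b_t$ is determined by $\F_{t-1}$ and $x_t$,
\[
E\{\exp(b_t\varepsilon_t-b_t^2\varepsilon_t^2)\mid\F_{t-1},x_t\}\le1+8\kappa b_t^4\le\exp(b_t^2).
\]
Thus \eqref{local} has probability at most $e^{-3\nu}=\log^{-3}n$ for each of the $O(\log^2n)$ admissible pairs.

\emph{Rule \eqref{coarse}.} Let $V_t=n^{-1}\sum_{i\le t}\varepsilon_i^2$ and fix $k\ge0$. Stop the martingale $n^{-1/2}\sum_{i\le t}\varepsilon_i\phi(x_i)$ when $1+V_t$ first reaches $2^{k+1}$. The stopped martingale has mean squared norm at most
\[
2^{k+1}-1+E\max_t\varepsilon_t^2/n\le2^{k+1}-1+\sqrt{\kappa/n}\le2^{k+1}.
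\]
So \eqref{coarse} and $2^k\le1+V_n<2^{k+1}$ occur together with probability at most $2^{1-k}A^{-2}$. The sum over $k$ is $4A^{-2}$.

\emph{Rule \eqref{global}.} We use Lindeberg's method with the remaining variance, a classical device for martingales (Dvoretzky, 1972). Condition on $\F_{n_1}$ and put $\epsilon=q^{-1/4}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $R\succeq0$ and $Z\sim N(0,I_q)$, define
\[
\Phi(z,R)=E_Z\,\chi\{(\|z+R^{1/2}Z\|-\hat c)/\epsilon\}.
\]
For $j\le3$, its $j$th derivative in $z$ has operator norm at most $C\epsilon^{-j}$. If $R'=R-\xi\xi^\top\succeq0$, then $\Phi(z,R)=E\Phi(z+Z_0\xi,R')$ with $Z_0\sim N(0,1)$. Expanding this identity, its gradient, and $\Phi(z+\xi,R')$ about $(z,R')$ gives
\begin{equation}\label{step}
|\Phi(z+\xi,R')-\Phi(z,R)-\nabla\Phi(z,R)^\top\xi|\le C\epsilon^{-3}\|\xi\|^3 .
\end{equation}

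For $t>n_1$ let $\xi_t=n^{-1/2}\varepsilon_t\psi(x_t)$, and let $S_t,R_t$ be $S(\theta_0),R(\theta_0)$ with the sums ended at $t$. Let $\tau\in[n_1,n]$ be the last $t$ with $R_t\succeq0$ and $\sum_{n_1<i\le t}\|\psi(x_i)\|^3\le nq$. Let $\iota_t$ be the indicator that $\tau\ge t-1$ and that this sum at time $t$ is at most $nq$. It is determined by $\F_{t-1}$ and $x_t$, so
\[
\Delta:=E\sum_t\iota_t\|\xi_t\|^3\le\kappa^{3/4}q/\sqrt n,\qquad E\sum_t\iota_t\nabla\Phi(S_{t-1},R_{t-1})^\top\xi_t=0 .
\]
The last sum differs from the sum over $t\le\tau$ by at most one term, whose mean absolute value is at most $C\epsilon^{-1}\Delta^{1/3}$. Summing \eqref{step} and using $\Phi(0,\Gamma)\le\alpha$ yields
\[
E\Phi(S_\tau,R_\tau)\le\alpha+C\epsilon^{-3}\Delta+C\epsilon^{-1}\Delta^{1/3}.
\]
On the event \eqref{global} we have $\tau=n$ and $\Phi(S_n,R_n)\ge1-\epsilon^{-2}\mathrm{tr}R_n\ge1-2q^{-1/2}$. That event therefore has probability at most $\alpha+Cq^{-1/2}$.
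\end{proof}

\begin{proof}[Proof of Theorem \ref{rootn}]
Put $h_n=\sqrt n\delta_n$. Lemma \ref{loc} gives part 2, and it gives part 1 when $|h_n|>\log n$. Passing to subsequences, assume (S) and $|h_n|\le\log n$. With probability tending to one, \eqref{coarse} excludes every $\theta$ outside $\mathcal N=\{\theta:\|\theta-\theta_0\|\le n^{-1/2}\log n\}$. All bounds below are uniform on $\mathcal N$.

Let $\hat\theta_k$ be the least squares estimate from the first $k\in\{n_1,n\}$ observations. It is consistent by the uniform ergodic theorem and \eqref{ident}. Expanding the normal equations gives
\begin{equation}\label{ls}
\hat\theta_k-\theta_0=\{H+o_p(1)\}^{-1}k^{-1}\sum_{t\le k}\{\varepsilon_t+\delta_n\ell(x_t)\}\dot g(x_t,\theta_0).
\end{equation}
The variance bound in (S) extends to Hilbert-valued functions, coordinate by coordinate. Hence $\tilde\theta-\theta_0$ and $\hat B-E(\phi^q\dot g^\top)H^{-1}$ are $O_p(n^{-1/4})$, and
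\begin{equation}\label{psi}
\sup_x\|\psi(x)-\psi_0^q(x)\|/M(x)=O_p(n^{-1/4}).
\end{equation}
Also $|e_t(\tilde\theta)-\varepsilon_t|\le O_p(n^{-1/4})M(x_t)$ and $|e_t(\theta)-\varepsilon_t|\le2n^{-1/2}M(x_t)\log n$.

Since $E\varepsilon^4M^4<\infty$, the empirical second moment matrices in $\Gamma$ and $R(\theta)$ are both within $O_p(n^{-1/4})$ of $E(\varepsilon^2\psi_0^q\otimes\psi_0^q)$ in Hilbert--Schmidt norm. Moreover $\sum\|\psi(x_t)\|^3=O_p(n)$. So the first two requirements in \eqref{global} hold with probability tending to one, and $\Gamma\to\Sigma$ in trace norm, in probability. The distribution function of $\|W\|$ is continuous and strictly increasing on $[0,\infty)$. Therefore $\hat c$ converges in probability to its $1-\alpha$ quantile.

Next replace $\psi$ by $\psi_0^q$ in $S(\theta)$. The part containing $\varepsilon_t$ is a martingale given the pilot, and it changes by $O_p(n^{-1/4})$ by \eqref{psi}. The rest changes by $O_p(n^{-1/4}\log n)$. Expand $g$ to second order. The linear term is negligible, because $E(\psi_0\dot g^\top)=0$ implies $n^{-1/2}\sum\psi_0^q\dot g^\top=O_p(1)$. The remainder is $O_p(n^{-1/2}\log^2n)$. Since $\psi_0^q\to\psi_0$ in $L^2$,
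\begin{equation}\label{expand}
S(\theta)=n^{-1/2}\sum_{t\le n}\varepsilon_t\psi_0(x_t)+h_nE(\ell\psi_0)+o_p(1+|h_n|).
\end{equation}
The first term converges in law to $W$. Indeed, the central limit theorem for stationary ergodic martingale differences applies to finitely many coordinates, and the remaining ones have uniformly small total variance.

We have $E(\ell\psi_0)=E(\ell^\perp\phi)$, where $\ell^\perp$ is the residual of $\ell$ after projection on $\dot g$. If $|h_n|\to\infty$, this vector is nonzero by \eqref{ispd}, so \eqref{global} excludes all of $\mathcal N$ with probability tending to one.

If $h_n\to h$, then \eqref{ls} shows that $n^{-1/2}\sum\hat e_t\phi(x_t)$ also has the expansion \eqref{expand}. Consequently
\[
T_n=\frac n{n-1}\Big\{\Big\|n^{-1/2}\sum\hat e_t\phi(x_t)\Big\|^2-\frac1n\sum\hat e_t^2\Big\}=\|S(\theta)\|^2-E\varepsilon^2+o_p(1).
\]
This gives the stated limit, which has no atoms because $\Sigma\ne0$. Hence, with probability tending to one, \eqref{global} agrees with the Li--Zhu decision at every $\theta\in\mathcal N$.
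\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take a power of two $N\in(\bar n/2,\bar n]$ and a power $K$ of $2^p$ with $K\asymp r_n^{-p/s}$. For either version of $r_n$ we have $N^c\le K\le N^{1-c}$ for large $n$, so $(N,K)$ is admissible. In Lemma \ref{weights}, $\beta\le CN^{-s/p}\log n$ if $s\le p/2$, and $\beta=o(N^{-1/2})$ otherwise. It follows that
\begin{equation}\label{rel}
\beta=o(r_n),\qquad\sqrt{\nu/N}=o(r_n),\qquad\sqrt{\nu K}/N\le Cr_n^2 .
\end{equation}
When the second term of \eqref{rate} is present, also $\beta\sqrt{K/N}\le Cr_n^2$.

Let $\Pi$ be the orthogonal projection onto step functions on the $K$ cubes. For a function $f$, let $\A_kf$ refer to the sequence $f(x_t)$. Then $\hat u_k=\A_ku_\theta+\eta_k$, where $\eta_k=\A_k\varepsilon$. By Lemma \ref{weights}, $\|\A_kf\|_\infty\le C\|f\|_\infty$ and
\begin{equation}\label{bias}
\sup_\theta\|\A_ku_\theta-\Pi u_\theta\|_\infty=O_p(\beta).
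\end{equation}
Note that $\langle\eta_k,f\rangle=N^{-1}\sum_{t\in I_k}\omega_t\varepsilon_t\Pi f(x_t)$. Orthogonality of martingale differences and Lemma \ref{weights} give, conditionally on the history before $I_k$,
\begin{equation}\label{var}
E\langle\eta_k,f\rangle^2\le C\|f\|^2/N,\qquad E\|\eta_k\|^2\le CK/N .
\end{equation}
Let $\theta_*$ attain $\rho=\rho(G)$. By \eqref{ident}, $\|\theta-\theta_*\|\le C\|u_\theta\|$. All stochastic orders below are uniform in $\theta$.

\emph{The signal.} We use an approximation property that goes back to Ingster (1993). Group the $K$ cubes into larger cubes of side $mK^{-1/p}$, where $m$ is a fixed power of two. On each larger cube, $u_\theta$ is within $Cm^sK^{-s/p}$ of a polynomial $P$ of degree less than $s$. Equivalence of norms on polynomials gives $\|P-\Pi P\|\le(C/m)\|P\|$ on that cube. Choosing $m$ large, we get $\|u_\theta-\Pi u_\theta\|\le\frac12\|u_\theta\|+Cr_n$. Hence
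\begin{equation}\label{signal}
\|\Pi u_\theta\|\ge\{\tfrac12-o(1)\}\|u_\theta\| .
\end{equation}

\emph{The cross terms.} In the supremum norm,
\begin{equation}\label{taylor}
u_\theta=u_{\theta_*}-(\theta-\theta_*)^\top\dot g(\cdot,\theta_*)+O(\|u_\theta\|^2).
\end{equation}
Apply \eqref{var} to $u_{\theta_*}$ and to the components of $\dot g(\cdot,\theta_*)$. This gives
\[
|\langle\eta_k,\Pi u_\theta\rangle|\le O_p(N^{-1/2})\|u_\theta\|+O_p(\sqrt{K/N})\|u_\theta\|^2=o_p(\|u_\theta\|^2).
\]
By \eqref{bias} and the Cauchy--Schwarz inequality, replacing $\Pi$ by $\A_{3-k}$ costs $O_p(\beta\sqrt{K/N})$. For the full rate \eqref{rate} this is $O_p(r_n^2)$, so
\begin{equation}\label{cross}
\langle\eta_k,\A_{3-k}u_\theta\rangle=o_p(\|u_\theta\|^2),\qquad k=1,2 .
\end{equation}
For independent observations, $\A_{3-k}$ is independent of $\eta_k$. We then apply $\A_{3-k}$ to \eqref{taylor} and use \eqref{var} conditionally on the other block. Since $\|\A_{3-k}u_{\theta_*}\|=O_p(\rho)$, this proves \eqref{cross} using only \eqref{rel}.

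Finally, \eqref{var} gives $\langle\eta_1,\eta_2\rangle=O_p(\sqrt K/N)=o_p(\rho^2)$. Together with \eqref{bias}, \eqref{signal} and \eqref{cross}, this shows that, with probability tending to one,
\begin{equation}\label{inner}
\langle\hat u_1,\hat u_2\rangle\ge\|u_\theta\|^2/5\quad\text{for all }\theta .
\end{equation}

\emph{The normalization.} Put $a_\theta=\|u_\theta\|+\sqrt{K/N}$. By \eqref{bias}--\eqref{signal}, both $d_\theta/a_\theta$ and $a_\theta/d_\theta$ are $O_p(1)$. Define
\[
V(x)=\frac KN\sum_{t\in I_2}\omega_t^2(1+\varepsilon_t^2)1\{x_t\sim x\}.
\]
Lemma \ref{weights} gives $E\{V(x)\mid\F_{2n_0}\}\le C$. Pointwise, $|\hat u_1|\le|\Pi u_{\theta_*}|+|\eta_1|+O_p(\|u_\theta\|)$, and therefore $\int V\hat u_1^2=O_p(a_\theta^2)$. Since $|u_\theta|\le2L$, the second sum in \eqref{local} is at most $C\nu d_\theta^{-2}\int V\hat u_1^2=O_p(\nu)$.

By \eqref{inner}, the first sum in \eqref{local}, divided by $\nu$, is at least
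\[
\frac{a_\theta}{10\,d_\theta}\min\Big\{\rho\sqrt{N/\nu},\ \rho^2N/\sqrt{\nu K}\Big\}.
\]
By \eqref{rel} this tends to infinity in probability, uniformly in $\theta$. So every $\theta$ is excluded with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We take $G=g(\cdot,\theta_0)+f$ with $f=\sum_B\zeta_BB$. Here $B$ ranges over a finite family of nonnegative bumps, and the prior makes the $\zeta_B$ independent fair signs. The response is $y_t=g(x_t,\theta_0)+\sigma_t$, where $\sigma_t\in\{-1,1\}$ has conditional mean $f(x_t)$. Then \eqref{noise} holds with $\kappa=2$. It suffices to show that the law belongs to $\mathcal P_n(\rho_n)$ with prior probability tending to one, and that the mixture law of the data is within $o(1)$ of $P_0$ in total variation.

\emph{The bumps.} Let $\chi_0,\chi_1$ be smooth functions with values in $[0,1]$. Take $\chi_0\ne0$ supported in $[1/4,3/4]^p$. Take $\chi_1$ supported in $(-1,2)^p$ and equal to one on $[0,1]^p$. For integers $J_1\to\infty$ and $J_2\gg J_1$, put $K_i=J_i^p$ and $a_i=c_0J_i^{-s}$. The coarse and fine bumps are, respectively,
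\[
a_1\chi_0(J_1x-j),\qquad a_2\{1-\chi_1(J_2x)\}\chi_1(J_2x-j),
\]
with $j\in\{0,\dots,J_i-1\}^p$. Case 1 uses only the coarse bumps. At most $R=3^p+1$ bumps are nonzero at any point. Hence $f\in\HH(s,L/2)$ for small $c_0$. Also $f(0)=0$.

The coarse part of $f$ has norm $a_1\|\chi_0\|$, and the fine part is $o(a_1)$ uniformly. The projection of the coarse part on the span of $\dot g(\cdot,\theta_0)$ has mean squared norm at most $da_1^2/K_1$. By \eqref{ident}, the best fitting $\theta$ is within $Ca_1$ of $\theta_0$, so $g(\cdot,\theta)-g(\cdot,\theta_0)$ is within $Ca_1^2$ of that span. Thus $\rho(G)\ge a_1\|\chi_0\|/2$ with prior probability tending to one.

\emph{Case 1.} Use the design of $P_0$, and choose $\rho_n\ll a_1\ll\bar n^{-2s/(4s+p)}$. With $f'$ an independent copy of $f$, the likelihood ratio of the mixture has second moment
\[
E(1+2\gamma\langle f,f'\rangle)^n\le\exp(2\bar n^2a_1^4/K_1)\to1 .
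\]

\emph{Case 2: the sampling rule.} Put $\Lambda=\sqrt{\log\bar n}$ and $\epsilon=e^{-\Lambda}$. Choose $J_1,J_2$ so that, for a large constant $C_1$,
\[
K_2\asymp\bar ne^\Lambda,\qquad a_1\asymp\bar n^{-e(s)}e^{-C_1\Lambda}.
\]
Then $K_1=\bar n^{(2s+p)/(4s+p)+o(1)}$. We steer the posterior by lotteries whose odds depend on the hidden signs, in the spirit of Aumann and Maschler (1995).

Let $\F_t$ record all the draws described below up to time $t$. Write $\bar\zeta_B$ for the current posterior mean of $\zeta_B$ given this record, and $\bar f=\sum_B\bar\zeta_BB$. These are functions of the record, so the rule defines a law for each fixed $\zeta$. Call the state \emph{good} if $|\bar\zeta_B|\le\epsilon$ for all fine bumps and $a_1|\bar\zeta_B|\le\epsilon a_2$ for all coarse bumps.

For $z\in[0,1)^p$, let $B_z$ be the fine bump indexed by $j=\lfloor J_2z\rfloor$. Let $z^*$ be obtained by adding $1/2$, modulo one, to the first coordinate. In a good state with $B_z(z)>0$, put
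\[
\lambda(z)=\frac{2\bar f(z)}{B_z(z)(1-\bar\zeta_{B_z}^2)} .
\]
Otherwise put $\lambda(z)=0$. The coarse bumps vanish wherever $\chi_1(J_2z)\ne0$. Hence $f(z)=0$ if $B_z(z)=0$, and otherwise
\begin{equation}\label{ratio}
\frac{|\bar f(z)|}{B_z(z)}\le\sum_{B\text{ fine},\,B(z)>0}|\bar\zeta_B|+\frac{a_1}{a_2}\max_{B\text{ coarse}}|\bar\zeta_B| .
\end{equation}
In particular $|\lambda|\le4R\epsilon$.

Each time is independently declared active with probability $2\gamma$. At an inactive time, $x_t=0$ and $\sigma_t$ is a fair sign. An active time has two steps.
\begin{itemize}
\item[(i)] Draw $z=z_t$ uniformly. With probability $\frac12\{1-\lambda(z)(\zeta_{B_z}-\bar\zeta_{B_z})\}$ set $x_t=z$. Otherwise set $x_t=z^*$.
\item[(ii)] List the bumps that are nonzero at $x_t$, and pad the list to length $R$ with zero functions. Draw an entry $B$ uniformly, and then a sign $\sigma_t$ with mean $R\zeta_BB(x_t)$.
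\end{itemize}
For fixed $\zeta$ we have $E(\sigma_t\mid\F_{t-1},x_t)=f(x_t)$. At an active time the conditional density of $x_t$ is within $8R\epsilon$ of one. Thus \eqref{explore} holds for large $n$.

\emph{Case 2: the mixture in a good state.} Each likelihood factor involves only one of the signs $\zeta_B$, so the posterior remains a product measure. Under the mixture, the choice in step (i) is fair given $\F_{t-1}$ and $z$. Hence $x_t$ is uniform at active times, and given $x_t=x$ the possibilities $z=x$ and $z=x^*$ are equally likely.

By Bayes' formula, step (i) changes only $\bar\zeta_{B_z}$. The change is $-\lambda(z)(1-\bar\zeta_{B_z}^2)$ if $x_t=z$, and its negative otherwise. Suppose that the state is good and $x_t=x$. If $z=x$, the posterior mean of $f(x)$ becomes $-\bar f(x)$. If $z=x^*$, it remains $\bar f(x)$, since $B_{x^*}(x)=0$. The average is zero, so $\sigma_t$ is fair given $\F_{t-1}$ and $x_t$.

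In a good state, therefore, the next observation has exactly its law under $P_0$. Replacing the observations from the first bad state onward by fresh null draws produces a sample from $P_0$. So the total variation distance is at most the mixture probability of reaching a bad state.

\emph{Case 2: the state stays good.} Step (ii) changes only the mean of the selected sign, by at most $2RB(x_t)$. The mean of a coarse sign is therefore a martingale with increments at most $b=2Ra_1$ and predictable variation at most $V=8R^2a_1^2\bar n/K_1$. By Freedman's (1975) inequality, its absolute value ever exceeds $x$ with probability at most $2\exp[-x^2/\{2(V+bx)\}]$. Since $\bar n/K_1\gg\log\bar n$, with probability tending to one all coarse means stay below $Ca_1\Lambda\sqrt{\bar n/K_1}$ in absolute value.

On this event the last term of \eqref{ratio}, and any change of a fine mean in step (ii), are each at most
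\[
u:=\frac{Ca_1^2\Lambda}{a_2}\sqrt{\frac{\bar n}{K_1}}+2Ra_2\le C\Lambda e^{-(2C_1-1)\Lambda}.
\]
Here we used $K_1\asymp a_1^{-p/s}$ and the identity $\{2+p/(2s)\}e(s)=1/2+s/p$.

Say that an active time $t$ \emph{touches} the fine bumps that are nonzero at $z_t$ or $z_t^*$. Among fine means, only theirs can change at time $t$. Let $m$ be their largest absolute mean before time $t$. By \eqref{ratio}, the largest afterwards is at most $(2R-1)m+3u$.

Let $k_t$ be the length of the longest increasing sequence of active times ending at $t$ in which consecutive times touch a common bump. By induction, the means touched at $t$ are then at most $u(4R)^{k_t}$ in absolute value. The $z_t$ are independent and uniform. Given one of them, another touches a common bump with probability at most $C/K_2$. Hence
\[
P(\max_tk_t>k)\le(2\bar n)^{k+1}(C/K_2)^k\le2\bar n(Ce^{-\Lambda})^k,
\]
which tends to zero for $k=\lceil2\Lambda\rceil$. For $C_1$ large, $u(4R)^{\lceil2\Lambda\rceil}\le\epsilon$. So the state remains good throughout with probability tending to one. Taking $C>C_1$ in the definition of $\rho_n$ completes the proof.
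\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aumann, R. J. and Maschler, M. (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.
\item Bierens, H. J. and Ploberger, W. (1997). Asymptotic theory of integrated conditional moment tests. \emph{Econometrica} 65, 1129--1151.
\item Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. arXiv:1712.06695.
\item Duffy, J. A. and Kasparis, I. (2021). Estimation and inference in the presence of fractional $d=1/2$ and weakly nonstationary processes. arXiv:1812.07944.
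\item Dvoretzky, A. (1972). Asymptotic normality for sums of dependent random variables. \emph{Proc. Sixth Berkeley Symp.} 2, 513--535.
\item Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\item Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18, 1139--1171.
\item Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. \emph{Ann. Statist.} 33, 840--870.
\item Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. arXiv:1911.02768.
\item Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. \emph{Econometrica} 69, 599--631.
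\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\item Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. \emph{Ann. Statist.} 27, 204--236.
\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{Proc. Mach. Learn. Res.} 195, 2095--2113.
\item Lavergne, P. and Patilea, V. (2012). One for all and all for one: regression checks with many regressors. \emph{J. Bus. Econom. Statist.} 30, 41--52.
\item Li, L. and Zhu, L. (2017). Specification testing for regressions: an approach bridging between local smoothing and global smoothing methods. arXiv:1710.05263.
\item Li, L., Zhu, X. and Zhu, L. (2019). Adaptive-to-model hybrid of tests for regressions. arXiv:1903.03742.
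\item Sang, S., Lin, S.-B. and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.
\item Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.
\item Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 262--278.
\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25, 613--641.
\item Wang, Q. and Phillips, P. C. B. (2012). A specification test for nonlinear nonstationary models. \emph{Ann. Statist.} 40, 727--758.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics} 75, 263--289.
\end{list}}

\end{document}
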